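\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Frt}{\mathcal{F}^{rt}}

\begin{document}

\title{Real-Time Aggregate Flexibility of an EV Charging Station: An Approximation Scheme and a Universality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A charging station (CS) often summarizes its electric vehicles (EVs) by one interval of total power per time slot. If the total power may be split among the EVs in hindsight, a small linear program finds the most valuable such region. In operation, however, each request must be split before the next is known. This paper determines how accurately the best region can be computed under that requirement. First, we give a polynomial-time approximation scheme, measured against all causal policies, for heterogeneous fleets with comparable parking durations and energy tolerances bounded away from zero. It is quasi-polynomial for arbitrary durations. Second, we prove that the simplest fleet is universal: identical chargers with one common parking window, and with no network, losses or discharging, can simulate every bounded multistage robust linear program with interval uncertainty in the right-hand side. For these fleets, inverse-polynomial accuracy is PSPACE-hard, and no polynomial-size linear or semidefinite model describes the deliverable regions. The exact problem is EXPTIME-complete, so it has no polynomial-time algorithm, regardless of whether P equals NP.
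\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ggregation} lets the operator of a charging station (CS) dispatch many electric vehicles (EVs) as one resource. In the two-stage framework of Yan \emph{et al.} \cite{yan}, the first stage selects a price-optimal interval of total charging power for each slot. The second stage then picks a power in that interval, slot by slot, in response to electricity and carbon prices. The framework therefore needs regions in which every request can be split among the EVs when it is made. Whether reported flexibility can be delivered remains a central concern in the field \cite{review}.

Splitting in hindsight is well understood. Power intervals were constructed for distribution systems in \cite{chen20} and optimized by two-stage robust programming in \cite{chen21}. Reference \cite{mukhi} described the aggregate set of a lossless fleet exactly, as a generalized polymatroid. However, this description lets the split depend on future requests.

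Causal splitting has been studied as well. References \cite{madjidian} and \cite{li} showed that it has a cost. Optimal rules are known for discharge-only fleets \cite{evans}, and affine policies are optimal for a class of one-dimensional systems \cite{bip}. For larger systems, feasibility is usually secured by restricting the policy, using affine rules \cite{lorca}, boxes of states \cite{cho}, device-wise reachable sets \cite{liu} or priority stacks \cite{elsaadany}. These methods do not come with a guarantee of approaching the best causal policy.

Complexity results for robust optimization do not settle the matter either. Two-stage linear problems with general constraints are coNP-complete \cite{poss}, and many multistage problems with discrete decisions are PSPACE-complete \cite{grune}. A CS has continuous decisions and only the constraints of a transportation problem, so one might expect an exact and compact real-time model.

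This paper shows that no such model exists, and identifies what can be computed instead. There are two main contributions.

1) \emph{Approximation Scheme}. A linear program (LP) whose dimensions do not depend on the number of EVs yields a region within a factor $1+\varepsilon$ of the real-time optimum, together with a policy that meets every charging requirement (Theorem~\ref{th:scheme}). Arrivals, departures and charger ratings may all differ.

2) \emph{Universality and Matching Hardness}. Fleets whose EVs differ only in their acceptable energy ranges simulate multistage robust LPs (Theorem~\ref{th:univ}). On a class where our scheme runs in polynomial time, it follows that a fully polynomial scheme would imply P\,=\,PSPACE. Exact polynomial-time algorithms and compact linear or semidefinite models are excluded unconditionally (Theorem~\ref{th:hard}).

\section{Aggregate Flexibility: Offline and Real-Time Models}\label{sec:model}
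We use the EV model of \cite{yan} on slots $1,\dots,T$. Charging tasks and prices $\pi_t\ge0$ are known, so the dispatch is the only uncertainty.

\subsection{Offline Flexibility Characterization}
There are $N$ EVs. EV $v$ is parked during an interval $I_v$ of slots and draws a fraction $x_{v,t}\in[0,1]$ of its rated power $\bar p_v>0$. A schedule \emph{serves} the requests $p_1,\dots,p_T$ if
\begin{equation}\label{eq:serve}
\sum_{v:\,t\in I_v}\bar p_vx_{v,t}=p_t,\ \forall t,\qquad
L_v\le\sum_{t\in I_v}x_{v,t}\le U_v,\ \forall v.
\end{equation}
Here $0\le L_v\le U_v\le|I_v|$ are the required and the largest admissible energy, in slots of full-power charging. This unit absorbs the charging efficiency. Intermediate energy limits are redundant because EVs do not discharge. Define the relative tolerance and the spread of parking durations by
\[
\rho=\min_v\frac{U_v-L_v}{|I_v|},\qquad
\kappa=\frac{\max_v|I_v|}{\min_v|I_v|}.
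\]
For example, take a 60 kWh battery that may leave at any level between 50\% and 90\%. On a 10 kW charger with a nine-hour stay, its relative tolerance is about $0.27$. A fleet is \emph{uniform} if $\bar p_v=1$ and $I_v=\{1,\dots,T\}$ for all $v$.

A \emph{region} is a product of nonempty intervals $[\check p_t,\hat p_t]$, and its \emph{value} is $\sum_t\pi_t(\hat p_t-\check p_t)$. On our horizon, the first-stage problem of \cite{yan} reads
\[
\textbf{P1}:\ \max_{\check p\le\hat p}\sum_t\pi_t(\hat p_t-\check p_t)
\quad\text{s.t. $\check p$ and $\hat p$ can be served.}
\]
The trajectories that can be served are described by lower and upper bounds on the sums of $p_t$ over sets of slots \cite{mukhi}. Hence every trajectory between $\check p$ and $\hat p$ can be served in hindsight, as stated in \cite[Prop.~1]{yan}.

\subsection{Real-Time Flexibility Characterization}
A \emph{policy} chooses $x_{v,t}$ as a function of $p_1,\dots,p_t$. A region is \emph{real-time} if one policy serves all its trajectories. We study
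\[
\textbf{P1}^{rt}:\ \Frt=\max\sum_t\pi_t(\hat p_t-\check p_t)
\ \text{ over real-time regions.}
\]
It suffices to serve requests $p_t\in\{\check p_t,\hat p_t\}$. For other requests, replace each $p_t$ by an independent random endpoint with mean $p_t$, and apply the expected response. Thus $\textbf{P1}^{rt}$ is an LP with $O(N2^T)$ variables, and its maximum is attained.

\section{Near-Optimal Characterization of Real-Time Flexibility}
In this section, we reduce the dimension of the fleet state and then replace the scenario tree by a few extreme states per slot. The second step is in the spirit of reachability tubes \cite{bertsekas} and their polytopic parameterizations \cite{villanueva}.

\subsection{Problem Modification and EV Group Design}
Reference \cite{yan} groups EVs by parking duration, and we refine that idea. Fix $\gamma\in(0,1]$ and let $\ell_v=\gamma2^{\lfloor\log_2|I_v|\rfloor}$. Two EVs belong to the same group if they have the same $\ell_v$ and if their first slots, last slots, $L_v$ and $U_v$ agree after rounding down to multiples of $\ell_v$.

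For a group $g$, let $\ell_g$ be the common value of $\ell_v$ and $J_g$ the union of the parking intervals. Let $\bar p_{g,t}$ be the total rating of its members present in slot $t$, and put
\[
L_g=\min_{v\in g}L_v-2\ell_g,\qquad U_g=\max_{v\in g}U_v+2\ell_g .
\]
All present members will use the same fraction $x_{g,t}$. The state after slot $t$ lists the cumulative fractions of the groups in $\mathcal G_t=\{g:t\in J_g\}$. The linear map $\Pi_t$ deletes the groups that ended in slot $t-1$ and inserts zeros for those that start in slot $t$. Let $K=\max_t|\mathcal G_t|$.

\subsection{Linear Program}
Let $R=\lceil KT/\gamma\rceil$ and $\mathcal D_t=\{-R,\dots,R\}^{\mathcal G_t}$. The set $\mathcal D_0$ consists of the empty vector. For each $\nu\in\mathcal D_t$, the variable $e_t^\nu\in[0,T]^{\mathcal G_t}$ stands for the reachable state that is extreme in direction $\nu$. For each $\mu\in\mathcal D_{t-1}$, the variables $x_t^{\mu,\pm}\in[0,1]^{\mathcal G_t}$ are the responses to the two endpoint requests. With $\bar p_t=(\bar p_{g,t})_g$, we solve
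\begin{subequations}\label{eq:lp}
\begin{align}
\textbf{P1}^\gamma:\ &\max_{\check p\le\hat p}\ \sum_t\pi_t(\hat p_t-\check p_t),\\
\text{s.t. }&\bar p_t\cdot x_t^{\mu,+}=\hat p_t,\quad \bar p_t\cdot x_t^{\mu,-}=\check p_t,\ \forall t,\mu,\label{eq:bal}\\
&\nu\cdot(\Pi_te_{t-1}^\mu+x_t^{\mu,\pm})\le\nu\cdot e_t^\nu,\ \forall t,\mu,\nu,\label{eq:dir}\\
&L_g\le e_{g,t}^\nu\le U_g,\ \forall g,\nu,\ t=\max J_g.\label{eq:end}
\end{align}
\end{subequations}
Algorithm~\ref{alg} turns a solution into a policy.

\begin{algorithm}[htbp]
\caption{Real-time disaggregation}\label{alg}
\begin{algorithmic}[1]
\STATE Solve $\textbf{P1}^\gamma$. Let the reference state $\tilde e_0$ be empty.
\FOR{$t=1,\dots,T$}
\STATE Write $\tilde e_{t-1}=\sum_\mu\omega_\mu e_{t-1}^\mu$ as a convex combination.
\STATE Observe $p_t=\theta\hat p_t+(1-\theta)\check p_t$, where $\theta\in[0,1]$.
\STATE Apply $x_t=\sum_\mu\omega_\mu(\theta x_t^{\mu,+}+(1-\theta)x_t^{\mu,-})$.
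\STATE Let $\tilde e_t$ be a point of $\operatorname{conv}\{e_t^\nu\}$ nearest to $\Pi_t\tilde e_{t-1}+x_t$ in the maximum norm.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Feasibility and Performance}
\begin{theorem}\label{th:scheme}
Problem $\textbf{P1}^\gamma$ has $(2KT/\gamma)^{O(K)}$ variables and constraints, where $K\le(2+\log_2\kappa)(2+2/\gamma)^4$.

(a) Its value is at least $\Frt$. Algorithm~\ref{alg} meets every request in its region exactly and misses each range $[L_v,U_v]$ by at most $8\gamma|I_v|$.

(b) Suppose $\rho>0$ and $\gamma=\varepsilon\rho/16$ with $0<\varepsilon\le1$. Let $x_v^0=(L_v+U_v)/(2|I_v|)$. Replacing $x_{v,t}$ by $x_v^0+(x_{v,t}-x_v^0)/(1+\varepsilon)$, and transforming the region accordingly, gives a real-time region of value at least $\Frt/(1+\varepsilon)$.
\end{theorem}

The proof is in Appendix~\ref{app:scheme}. For fixed $\varepsilon$ and $\rho$, the running time is polynomial when $\kappa$ is bounded. It is quasi-polynomial in general, because $\kappa\le T$. The exponent grows quickly with $1/\varepsilon$, and the next section shows that a superpolynomial dependence on $1/\varepsilon$ is unavoidable unless P\,=\,PSPACE.

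\section{Universality of Uniform Fleets}
In this section, we encode a multistage robust LP in the energy ranges of a uniform fleet.

\subsection{Linear Games}
A \emph{linear game} is a bounded quantified LP \cite{subramani} in the following form. It has a matrix $A\in\mathbb Z^{m\times q}$, an offset $c\in\mathbb R^m$, and variables $y_j\in[-1,1]$ with stages $s_j\in\{0,\dots,n\}$, where $1\le n\le q$. An opponent reveals signs $\xi_1,\dots,\xi_n\in\{\pm1\}$ in order. For $j\le n$ we have $y_j=\xi_j$ and $s_j=j$. A \emph{strategy} chooses every other $y_j$ as a function of the first $s_j$ signs. Its \emph{error} is $\max_\xi\|Ay(\xi)-c\|_\infty$, and it \emph{wins} if the error is zero. The \emph{size} of the game is $S=m+q+\sum_{k,j}|A_{kj}|$.

\begin{proposition}\label{prop:game}
For linear games with $c=0$ and $A$ written in unary, (a) deciding whether a winning strategy exists is EXPTIME-hard, and (b) it is PSPACE-hard to distinguish games that can be won from games in which every strategy has error at least $1/(2S)$.
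\end{proposition}

This auxiliary fact about general matrices is assembled from standard tools in Appendix~\ref{app:game}. The main task is to realize an arbitrary $A$ using only \eqref{eq:serve}.

\subsection{Fleet Design}\label{sec:design}
Each EV receives two integers $\alpha_v,\beta_v$ and a \emph{level} $w_v=\alpha_v-\beta_v$. High requests at the end of the horizon will test the total energy of the EVs with a common $\alpha_v$. Low requests will test those with a common $\beta_v$. Earlier slots will fix the total energy of those with a common level. A causal policy must prepare for both endings, so it must respect all three families of sums. These are the row, column and diagonal sums of an array. The expressive power of three such families is known from discrete tomography \cite{gardner} and three-way transportation problems \cite{deloera}. Here they arise from causality alone.

Let $\Lambda=10S$, $h_j=4j+1$ and $D_j=\sum_k|A_{kj}|$.

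\subsubsection{Channels}
A \emph{channel} is a pair of levels reserved for one linear relation. Equation $k$ owns two channels $E_k^\pm$ with gap $2$ and stage $n$. Variable $j$ owns two channels $Y_j^\pm$ with gap $h_j$ and stage $s_j$. Number these $C=2(m+q)$ channels from $1$. Channel $\chi$ with gap $h$ has lower level $2\Lambda\chi$ and upper level $2\Lambda\chi+h$.

Each channel level $w$ has a \emph{target} $\tau_w$. It equals $\pm c_k$ at the upper level of $E_k^\pm$, equals $\mp c_k$ at the lower level of $E_k^\pm$, and is zero in the channels $Y_j^\pm$.

\subsubsection{Graph}
We build a directed graph whose nodes have integer heights. The \emph{rise} of an arc is the height of its head minus that of its tail. Variable $j$ contributes two components.

Its \emph{cycle} visits the heights
\[
0,\,2,\dots,2D_j,\ 2D_j+h_j,\ 2D_j+h_j-2,\dots,h_j
\]
and returns to the start. The arc of rise $\pm h_j$ is assigned to $Y_j^\pm$. If $A_{kj}>0$, then $A_{kj}$ arcs of rise $2$ are assigned to $E_k^+$ and $A_{kj}$ arcs of rise $-2$ to $E_k^-$. If $A_{kj}<0$, we use $|A_{kj}|$ arcs of each kind and exchange the two channels. Every arc is assigned once.

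For $j>n$, its \emph{companion} has two nodes of heights $0$ and $h_j$, an upward arc in $Y_j^-$, and a downward arc in $Y_j^+$.

For $j\le n$, the companion has nodes $P_0,P_1,P_2,P_3$ of heights $0,\,4j+1,\,8j,\,4j-1$. Four \emph{sensing arcs}, which lie in no channel, form the loop $P_0P_1P_2P_3P_0$. There is a second arc $P_0P_1$ in $Y_j^-$ and a second arc $P_2P_3$ in $Y_j^+$.

Finally, let $\Gamma=2\Lambda(C+1)$ and $H=4(2q+1)\Gamma$. We add $i\Gamma$ to all heights in the $i$-th component, for $i=1,\dots,2q$.

\subsubsection{EVs}
Each arc carries two \emph{working} EVs, one at each end, and $\alpha_v$ is the height of that end. On an arc in a channel, both EVs are \emph{registers}. The one at the higher end gets the upper level of the channel, and the other gets the lower level. On a sensing arc, the tail EV is a \emph{buffer} with level $0$, and the head EV is a \emph{sensor} whose level is the rise. Put $\beta_v=\alpha_v-w_v$, so that the two EVs on an arc have the same $\beta_v$.

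We add as many \emph{spare} EVs as there are working EVs. They have $\alpha_v=\beta_v=w_v=0$ and $[L_v,U_v]=[0,T]$.

\subsubsection{Slots}
Phase 1 consists of rounds $i=0,\dots,n$. Round $i$ starts with a \emph{signal} slot if $i\ge1$. It then has one \emph{write} slot for each level of each channel of stage $i$. This phase has $T_1=n+2C$ slots. Phase 2 consists of $3T_1$ \emph{idle} slots. Phase 3 consists of blocks $r=H,H-1,\dots,1$, each with $M=2T_1$ \emph{test} slots. Thus $T=M(H+2)$.

Let $\Theta(a)$ equal $1$, $\frac12$ or $0$ when $a$ is positive, zero or negative. Table~\ref{tab} gives the prices and the bounds of a reference region $\mathcal R(c)$, which depend affinely on $c$. Since $\sum_ww\tau_w=0$, the value $W$ of $\mathcal R(c)$ does not depend on $c$.

\begin{table}[htbp]
\centering
\caption{Prices and the reference region $\mathcal R(c)$.}\label{tab}
\setlength{\tabcolsep}{3pt}
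\begin{tabular}{lccc}
\hline\hline
Slot & $\pi_t$ & $\check p_t$ & $\hat p_t$\\ \hline
signal $i$ & $2i$ & $\sum_v\Theta(-4i-w_v)$ & $\sum_v\Theta(4i-w_v)$\\
write $w$ & $w$ & $0$ & $\sum_v\Theta(w-w_v)+\tau_w/2$\\
idle & $0$ & $N/2$ & $N/2$\\
test $r$ & $r$ & $\sum_v\Theta(\beta_v-r)$ & $\sum_v\Theta(r-\alpha_v)$\\
\hline\hline
\end{tabular}
\end{table}

\subsubsection{Energy Ranges}
For $t\le4T_1$, let $\lambda_t(\xi)$ be $4i\xi_i$ in signal slot $i$, $w$ in write slot $w$, and $0$ in an idle slot. Buffers have nominal energy $e_v^0=2T_1$. Sensors and registers have
\begin{equation}\label{eq:nom}
e_v^0=\tfrac12\sum_{t\le4T_1}\big[\Theta(\lambda_t(\xi)-w_v)+\Theta(\lambda_t(-\xi)-w_v)\big],
\end{equation}
which is the same for all $\xi\in\{\pm1\}^n$. Every working EV has
\begin{equation}\label{eq:LU}
\begin{aligned}
U_v&=e_v^0+\textstyle\sum_{t>4T_1}\Theta(\pi_t-\alpha_v),\\
L_v&=e_v^0+\textstyle\sum_{t>4T_1}\Theta(\beta_v-\pi_t).
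\end{aligned}
\end{equation}

\subsection{Analysis of Feasibility and Complexity}
\begin{theorem}[Universality]\label{th:univ}
The fleet above is uniform, with $N\le32S$, $T=O(S^4)$ and $\rho\ge1/3$. Its energy bounds are multiples of $\frac12$, and its prices are integers in $[0,T]$.

(a) For every $c$, $\mathcal R(c)$ is a real-time region if and only if the game with offset $c$ can be won.

(b) We have $\Frt\le W$, and the game with offset $0$ has a strategy with error at most $16S^2(W-\Frt)$.
\end{theorem}

Theorem~\ref{th:univ} is proven in Appendix~\ref{app:univ}. Its consequences below are derived in Appendix~\ref{app:hard}.

\begin{theorem}\label{th:hard}
Consider uniform fleets with $\rho\ge1/3$, energy bounds in $\frac12\mathbb Z$, and integer prices in $[0,T]$.

(a) Deciding whether a given region is real-time is EXPTIME-complete. So is deciding whether $\Frt$ reaches a given number. Neither problem has a polynomial-time algorithm.

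(b) Computing $\Frt$ with relative error $T^{-6}$ is PSPACE-hard.

(c) For an infinite family of these fleets with $T=O(N^4)$, every LP description of the set of real-time pairs $(\check p,\hat p)$ has $2^{\Omega(\sqrt N)}$ inequalities, and every semidefinite description has order $2^{\Omega(N^{1/13})}$. Auxiliary variables are allowed in both.
\end{theorem}

These fleets have $\kappa=1$. Theorem~\ref{th:scheme} therefore solves the same instances to any fixed accuracy in polynomial time.

\section{Case Studies}
Two examples that can be checked by hand illustrate the results.

\subsection{Comparison with the Offline Model}
Take a uniform fleet with $N=T\ge2$. EVs $1,\dots,N-1$ need exactly one unit, and EV $N$ accepts any amount in $[0,T]$. Let $\pi_T=1$ and let all other prices be zero. Consider $p_t=1$ for $t<T$ and $p_T\in[0,N]$. To serve $p_T=0$, charge EV $t$ in slot $t<T$. To serve $p_T=N$, charge EV $N$ throughout and all others in slot $T$. Hence \textbf{P1} has value $N$.

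Under a policy, the last-slot powers of the first $N-1$ EVs are fixed before $p_T$ is revealed, so $\Frt=1$. The offline model can thus overstate flexibility by a factor $N$. In particular, \cite[Prop.~1]{yan} holds only in hindsight. The slot-by-slot interpolation used in its proof is causal, so it cannot always meet the energy requirements.

\subsection{How a Fleet Compares Two Numbers}
Suppose two slots remain, with intervals $[0,3]$ and $[1,2]$. Three unit-rate EVs hold surplus energies $z_1,z_2,z_3\in[-\frac12,\frac12]$. EV 1 may still take at most $\frac32-z_1$. EV 2 must take between $\frac12-z_2$ and $\frac32-z_2$. EV 3 must take at least $\frac12-z_3$.

The requests $(3,2)$ require $z_1+z_2\le0$, and the requests $(0,1)$ require $z_2+z_3\ge0$. Being ready for both forces $z_1\le-z_2\le z_3$. When these inequalities are tight, one number is copied to three EVs. The prices in Section~\ref{sec:design} force such tightness throughout the fleet.

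\section{Conclusion}
This paper studied the most valuable flexibility region that a CS can deliver without knowing future requests. The findings are as follows.

1) With tolerances bounded away from zero, any fixed accuracy is attainable in quasi-polynomial time, and in polynomial time when parking durations are comparable.

2) Even for uniform fleets, inverse-polynomial accuracy is PSPACE-hard and exact optimization is EXPTIME-complete.

3) No polynomial-size linear or semidefinite model is exact for all fleets. Such a model must sometimes discard deliverable regions or admit undeliverable ones.

The scheme assumes known tasks and prices, and its exponent is too large for direct use. We leave open whether polynomial time is possible for unbounded $\kappa$, and whether a scheme with exact feasibility exists when $\rho=0$.

\appendices
\section{Proof of Theorem \ref{th:scheme}}\label{app:scheme}
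\textbf{Size.} There are at most $2+\log_2\kappa$ values of $\ell_v$. Fix one, say $\ell$, and a slot $t$. For an EV present in slot $t$, each of the four rounded quantities lies in a fixed interval of length $2\ell/\gamma$. This gives the bound on $K$, and $|\mathcal D_t|\le(2R+1)^K$ gives the size.

Arrivals in a group differ by less than $\ell_g\le|I_v|$, and so do departures. Hence $J_g$ is an interval, and all members are present in all but at most $2\ell_g$ of its slots. In particular, $|J_g|\le3|I_v|$ for $v\in g$.

\textbf{Value.} Take an optimal real-time region and its policy. Let $x_{g,t}$ be the rating-weighted mean of $x_{v,t}$ over the present members of $g$. This preserves the total power. Moreover, $\sum_tx_{g,t}$ is within $2\ell_g$ of the rating-weighted mean of the members' totals, so it lies in $[L_g,U_g]$.

For each $t$ and $\nu$, select a history of $t$ endpoint requests whose group state maximizes the inner product with $\nu$, and call that state $e_t^\nu$. Let $x_t^{\mu,\pm}$ be the two responses following the history selected for $(t-1,\mu)$. Then \eqref{eq:bal} and \eqref{eq:end} hold, and \eqref{eq:dir} holds by maximality. So the LP value is at least $\Frt$.

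\textbf{Tracking.} By \eqref{eq:bal}, the algorithm delivers $p_t$. By \eqref{eq:dir} and convexity, $y=\Pi_t\tilde e_{t-1}+x_t$ satisfies $\nu\cdot(y-e_t^\nu)\le0$ for all $\nu$. Suppose that $y$ has Euclidean distance $d>0$ from $\operatorname{conv}\{e_t^\nu\}$. Then some unit vector $u$ has $u\cdot(y-e_t^\nu)\ge d$ for all $\nu$. Round $Ru$ to a nearest integer vector $\nu\in\mathcal D_t$. Since $\|y-e_t^\nu\|_\infty\le2T$,
\[
0\ge\nu\cdot(y-e_t^\nu)\ge Rd-KT,
\]
so $d\le\gamma$. Each update of the reference state thus moves every coordinate by at most $\gamma$.

By \eqref{eq:end}, $\sum_{t\in J_g}x_{g,t}$ is then within $\gamma|J_g|\le3\gamma|I_v|$ of $[L_g,U_g]$. The total of member $v$ differs from this sum by at most $2\ell_g$. The numbers $L_g,U_g$ differ from $L_v,U_v$ by at most $3\ell_g$. Since $\ell_g\le\gamma|I_v|$, part (a) follows.

\textbf{Contraction.} The new fractions lie in $[0,1]$. The new total power in slot $t$ is a fixed affine function of the old one, with slope $1/(1+\varepsilon)$. The old request can therefore be recovered from the new one, and all widths shrink by this factor. The energy of EV $v$ deviates from $(L_v+U_v)/2$ by at most
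\[
\frac{(U_v-L_v)/2+\varepsilon\rho|I_v|/2}{1+\varepsilon}\le\frac{U_v-L_v}{2}.
\]
This proves (b). \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:game}}\label{app:game}
\subsection{Modeling Conventions}
We may use variables in $[0,1]$, by rescaling and clearing denominators. We may also use an inequality $f(y)\le0$, where $f$ is affine with integer coefficients of total absolute value $D$. It becomes $2f(y)+D(1+y')=0$ with a new variable $y'$ of stage $n$.

An integer offset is removed by adding an initial sign $\xi_0$ and requiring $Ay-c\xi_0=0$. A strategy $y(\xi)$ gives the strategy $\xi_0y(\xi_0\xi)$, and conversely we may fix $\xi_0=1$. These steps preserve winnability. A strategy with error $\eta$ in the final game violates each original constraint by at most $\eta$.

If $\phi\in\{0,1\}$, the condition ``$y=y'$ when $\phi=1$'' is written as $|y-y'|\le2(1-\phi)$. In particular, $u=\xi_ig$ is written as
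\begin{equation}\label{eq:prod}
|u-g|\le1-\xi_i,\qquad|u+g|\le1+\xi_i .
\end{equation}
For $X,b\in[0,1]$, the inequalities \cite{mccormick}
\begin{equation}\label{eq:mc}
\max\{0,X+b-1\}\le Z\le\min\{X,b\}
\end{equation}
force $Z=Xb$ when $b\in\{0,1\}$. Together with negation $1-b$, they evaluate any Boolean circuit exactly on Boolean inputs.

\subsection{Part (a)}
Fix a language in EXPTIME and an input word. In polynomial time we can build a circuit $\mathsf C$ and a number $B=2^k$, with $k$ polynomial, such that the recursion
\begin{equation}\label{eq:run}
(u_\tau,o_\tau)=\mathsf C(u_{\tau-1},o_{\tau-B}),\qquad\tau=1,\dots,B^2,
\end{equation}
decides the word. Here $u_\tau$ is a bit vector with $u_0=0$, the $o_\tau$ are bits with $o_\tau=0$ for $\tau\le0$, and the answer is the first bit of $u_{B^2}$.

To see this, take a one-tape machine and split \eqref{eq:run} into passes of $B$ steps, using a counter in $u$. The first pass outputs the initial configuration. Each later pass reads a configuration and outputs its successor shifted two cells to the right, which needs a memory of only a few cells. The first halting state that is seen fixes the answer bit. It suffices that $B$ exceed a suitable constant times the sum of the input length and the running time.

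We store a pass in two real numbers. To \emph{push} $b\in[0,1]$ onto $(X,Y)\in[0,1]^2$, choose $Z$ as in \eqref{eq:mc} and set
\[
X'=(X+3b)/4,\qquad Y'=(Y+6Z+9b)/16 .
\]
We have $Xb-Z\le\min\{Xb,(1-X)(1-b)\}\le b(1-b)$. So the defect $\delta=Y-X^2$ satisfies
\[
16\delta'=\delta+6(Z-Xb)+9b(1-b)\ge\delta+3b(1-b),
\]
with $16\delta'=\delta$ if $b$ is a bit. Starting from $(0,0)$, the defect after $B$ pushes is therefore zero exactly when all pushed numbers are bits. In that case, the base-$4$ digits of $X$ determine them.

A \emph{state} consists of $u$, a separate counter modulo $B$, and three pairs $\mathsf{In},\mathsf{Out},\mathsf{Old}$. Initially everything is zero. A \emph{step} chooses $b\in[0,1]$, evaluates $(u',o)=\mathsf C(u,b)$ using \eqref{eq:mc}, pushes $b$ onto $\mathsf{In}$, and pushes $o$ onto $\mathsf{Out}$. The counter is incremented by its own circuit, so it stays Boolean. When it wraps around, the step also requires $\mathsf{In}=\mathsf{Old}$, then copies $\mathsf{Out}$ to $\mathsf{Old}$ and resets $\mathsf{In}$ and $\mathsf{Out}$ to zero. A step is a linear system of polynomial size with bounded coefficients.

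The true run gives a chain of $B^2$ steps. Conversely, every such chain from the initial state is the true run, by induction on passes. Indeed, $\mathsf{Old}$ encodes the previous outputs and has zero defect. The requirement $\mathsf{In}=\mathsf{Old}$ then forces the numbers $b$ of the current pass to be exactly those bits.

We now use the halving argument of \cite{savitch}. At stage $0$, the strategy names a final state with answer bit $1$ and pairs it with the initial state. Before each of $2k$ signs, it names a middle state for the current pair. The sign selects the first or the second half as the new pair, through conditional equalities. The last pair must be joined by one step. By backward induction, under a winning strategy the pair after $i$ signs is joined by a chain of $2^{2k-i}$ steps. Conversely, an accepting run supplies all middle states. So the game can be won exactly when the word is accepted.

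\subsection{Part (b)}
Every language in PSPACE has a public-coin interactive proof \cite{shamir}. Let the prover also supply the gate values of the final verification. From an input word we then obtain a formula $\Phi(\xi)$ in conjunctive normal form with $n'$ clauses, in which each sign is either a fair coin or a prover move. The best probability of $\Phi=1$ is at least $\frac34$ for members and at most $\frac14$ for nonmembers.

The game asks for a hedge of $\Phi$, as in binomial option pricing \cite{crr}. For each coin $i$, introduce a stake $g_i\in[-1,1]$ of stage $i-1$ and a gain $u_i=\xi_ig_i$ through \eqref{eq:prod}. For each clause $l$, introduce $b_l\in[0,1]$ of stage $n$, bounded above by one minus the truth value of each of its literals. Require
\[
\tfrac14+\textstyle\sum_iu_i\ge0,\qquad\tfrac14+\sum_iu_i\ge1-\sum_lb_l .
\]
Let $V_i$ be the best conditional probability of $\Phi=1$ after $i$ signs. For a nonmember, choose the stakes so that $u_i=V_i-V_{i-1}$ at each coin. Prover moves cannot increase $V_i$, so $\frac14+\sum_iu_i\ge V_n=\Phi$. Setting $b_l=1$ exactly on the false clauses wins.

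For a member, a strategy with violations at most $\eta$ satisfies $\frac14+\sum_i\xi_ig_i\ge\Phi-(n+n'+1)\eta$. Under the optimal prover, the sum has mean zero and $\Phi$ has mean at least $\frac34$. Hence $\eta\ge1/(2(n+n'+1))\ge1/(2S)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:univ}}\label{app:univ}
\subsection{Parameters}
The heights in component $i$ are distinct, since $h_j$ is odd, and lie in $[i\Gamma,i\Gamma+\Lambda)$. The value $\beta_v$ on an arc is its tail height minus its tail level. Consider two arcs of one component. If they lie in the same channel, or both are sensing arcs, they have equal tail levels and different tails. Otherwise their tail levels differ by more than $\Lambda$. In both cases their values $\beta_v$ differ. Also, $(i-1)\Gamma+\Lambda<\beta_v<i\Gamma+\Lambda$ in component $i$.

Therefore, \emph{two working EVs share $\alpha_v$ exactly when they sit at the same node, and share $\beta_v$ exactly when they lie on the same arc}. Moreover, $1\le\alpha_v,\beta_v\le H/4$.

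By \eqref{eq:LU}, $0\le L_v$, $U_v\le T$, and
\[
U_v-L_v=M(H+1-\alpha_v-\beta_v)\ge MH/2\ge T/3 .
\]
There are at most $8S$ arcs, so $N\le32S$. Finally, $T_1=O(S)$, $H=O(S^3)$, and all prices are at most $H$.

For a vector indexed by the working EVs, its \emph{node sums}, \emph{arc sums} and \emph{level sums} are taken over the EVs at one node, on one arc, and with one channel level, respectively. For a sensor $v$, write $\sigma_v(\xi)=\sum_{i:\,4i>|w_v|}\xi_i$. In companion $j$, this is $\sum_{i>j}\xi_i$ on the sensing arcs $P_0P_1$ and $P_2P_3$, and $\sum_{i\ge j}\xi_i$ on the other two.

\subsection{From a Winning Strategy to a Policy}
Extend a winning strategy multilinearly to $\xi\in[-1,1]^n$. This preserves the bounds, the stages and $Ay=c$. Put flow $y_j$ on every channel arc in the two components of variable $j$. On each sensing arc, put flow $\sigma_v(\xi)+\zeta$, where $v$ is its sensor and $\zeta$ is specified below. For any $\zeta$, this flow is conserved at every node.

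Let $d_v$ be the flow if $v$ is at the head of its arc, and its negative if $v$ is at the tail. All node sums and arc sums of $d$ vanish. At the upper level of a channel, the level sum is the flow on its upward arcs minus that on its downward arcs. This is $\pm(Ay)_k$ in $E_k^\pm$ and $0$ in $Y_j^\pm$. The sum at the lower level is the opposite. So every level sum equals its target. We steer each working EV to the energy $e_v^0+d_v/2$.

\textbf{Phase 1.} In signal slot $i$, define $\xi_i$ by $p_t=\check p_t+\frac{1+\xi_i}2(\hat p_t-\check p_t)$. Give EV $v$ the amount $1$, $\frac{1+\xi_i}2$ or $0$ according as $w_v<-4i$, $|w_v|<4i$ or $w_v>4i$.

In write slot $w$, plan the amount $1$, $\frac{1+d_v}2$ or $0$ according as $w_v<w$, $w_v=w$ or $w_v>w$. The required $d_v$ are known at this stage, and the planned amounts add up to $\hat p_t>0$. Deliver them multiplied by $p_t/\hat p_t$. Let $\zeta=-2\sum(1-p_t/\hat p_t)$, summed over the write slots. Then $|d_v|\le n+4C\le M$ for every working EV.

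\textbf{Phase 2.} Give each sensor $\Theta(-w_v)$ per slot. By \eqref{eq:nom}, it ends with $e_v^0+(\sigma_v+\zeta)/2$, as desired. The amounts planned for a register in Phase 1 add up to $e_v^0+d_v/2$, so it lacks between $0$ and $T_1$. A buffer holds at most $T_1$, and its goal lies in $[T_1,3T_1]$. Supply these deficits at constant rates over the $3T_1$ slots. The $N/2$ spare EVs take the rest of the request $N/2$.

\textbf{Phase 3.} Define two schedules for the test slots:
\begin{align*}
\hat x_{v,t}&=\Theta(\pi_t-\alpha_v)-\mathbf 1[\pi_t=\alpha_v]\,d_v/(2M),\\
\check x_{v,t}&=\Theta(\beta_v-\pi_t)-\mathbf 1[\pi_t=\beta_v]\,d_v/(2M).
\end{align*}
For spare EVs these are $1$ and $0$. All entries lie in $[0,1]$. They add up to $\hat p_t$ and $\check p_t$, because the node and arc sums vanish. By \eqref{eq:LU}, they bring each working EV to $U_v$ and $L_v$, respectively.

The difference $\hat x_{v,t}-\check x_{v,t}$ is nonincreasing in $t$ and has a nonnegative total. Hence its partial sums are nonnegative, and the cumulative energies satisfy $\check e_{v,t}\le\hat e_{v,t}$. We keep every EV between these two curves, as in box-based methods \cite{cho}. If its energy $e$ lies in $[\check e_{v,t-1},\hat e_{v,t-1}]$, its admissible amounts form the interval
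\[
[0,1]\cap[\check e_{v,t}-e,\ \hat e_{v,t}-e].
\]
Since $\check e_{v,t}-e\le\check x_{v,t}$ and $\hat e_{v,t}-e\ge\hat x_{v,t}$, this interval is nonempty. Its minimum is at most $\check x_{v,t}$, and its maximum is at least $\hat x_{v,t}$. So every $p_t\in[\check p_t,\hat p_t]$ can be split admissibly. This proves the ``if'' part of (a).

\subsection{From a Policy to Three Families of Sums}
Take any real-time region $(\check p,\hat p)$ and its policy, and write its value as $W-\epsilon$. Fix $\xi\in\{\pm1\}^n$. In signal slot $i$, request $\hat p_t$ if $\xi_i=1$ and $\check p_t$ otherwise. In write and idle slots, request $\hat p_t$. Let $x_{v,t}$ be the response and $e_v=\sum_{t\le4T_1}x_{v,t}$.

Continue in Phase 3 either with $\hat p$ throughout or with $\check p$ throughout. Denote the responses by $\hat x,\check x$ and the final energies by $\hat e_v,\check e_v$. By causality, both continuations start from the same $e_v$.

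For $x\in[0,1]$, let $\psi(a,x)=a(\Theta(a)-x)=|a|\,|x-\Theta(a)|$. Consider the following sum of nonnegative terms:
\begin{align*}
\Delta(\xi)=\sum_v\Big\{&\sum_{t\le4T_1}\psi(\lambda_t(\xi)-w_v,x_{v,t})\\
+&\sum_{t>4T_1}\big[\psi(\pi_t-\alpha_v,\hat x_{v,t})+\psi(\beta_v-\pi_t,\check x_{v,t})\big]\\
+&\ \alpha_v(U_v-\hat e_v)+\beta_v(\check e_v-L_v)\Big\}.
\end{align*}
Because $w_v=\alpha_v-\beta_v$, the terms containing the responses add up to
\[
-\sum_{t\le4T_1}\lambda_t(\xi)p_t-\sum_{t>4T_1}\pi_t(\hat p_t-\check p_t).
\]
Average this over $\xi$ and $-\xi$. A signal slot contributes $-\pi_t(\hat p_t-\check p_t)$. A write slot contributes $-\pi_t\hat p_t\le-\pi_t(\hat p_t-\check p_t)$, since $\check p_t\ge0$. So the average is at most $-(W-\epsilon)$.

Now average the remaining terms. By \eqref{eq:nom} and \eqref{eq:LU}, those with a factor $w_v$, $\alpha_v$ or $\beta_v$ give $(-w_v+\alpha_v-\beta_v)e_v^0=0$ for a working EV, and vanish for a spare EV. Those with a factor $\lambda_t$ or $\pi_t$ give the value $W$ of $\mathcal R(0)$, by Table~\ref{tab}. Thus
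\begin{equation}\label{eq:gap}
0\le\Delta(\xi)+\Delta(-\xi)\le2\epsilon ,
\end{equation}
which proves $\Frt\le W$.

Let $\check p^0,\hat p^0$ be the bounds of $\mathcal R(0)$. Define $z_v(\xi)$ to be $e_v-e_v^0$ for a buffer and $\sigma_v(\xi)/2$ for a sensor. For a register, let it be $x_{v,t}-\frac12$, where $t$ is write slot $w_v$. We claim that
\begin{equation}\label{eq:sums}
\begin{aligned}
\Big|\sum_{v:\,\alpha_v=r}z_v+\sum_{t\in\text{block }r}(\hat p_t-\hat p_t^0)\Big|&\le\Delta(\xi),\\
\Big|\sum_{v:\,\beta_v=r}z_v+\sum_{t\in\text{block }r}(\check p_t-\check p_t^0)\Big|&\le\Delta(\xi),\\
\Big|\sum_{v:\,w_v=w}z_v-(\hat p_t-\hat p_t^0)\Big|&\le\Delta(\xi),
\end{aligned}
\end{equation}
where $1\le r\le H$, and $t$ in the last line is write slot $w$.

All nonzero multipliers in $\Delta$ have absolute value at least $1$. So replacing a response with a nonzero multiplier by its $\Theta$-value causes an error no larger than its term in $\Delta$. The last line of \eqref{eq:sums} follows by making this replacement in the power balance of slot $t$, for all EVs with $w_v\ne w$. For the first line, start from
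\begin{align*}
\sum_{t\in\text{block }r}\hat p_t={}&\sum_{v:\,\alpha_v\ne r}\ \sum_{t\in\text{block }r}\hat x_{v,t}\\
&+\sum_{v:\,\alpha_v=r}\Big(\hat e_v-e_v-\sum_{t>4T_1,\ \pi_t\ne r}\hat x_{v,t}\Big).
\end{align*}
Replace each $\hat x_{v,t}$ by its $\Theta$-value and $\hat e_v$ by $U_v$. The right side becomes $\sum_{t\in\text{block }r}\hat p_t^0-\sum_{v:\,\alpha_v=r}(e_v-e_v^0)$. For sensors and registers, the same replacement in Phases 1 and 2 turns $e_v-e_v^0$ into $z_v$. No term of $\Delta$ is used twice, so the first line holds. The second follows in the same way from $\check x$, $\beta_v$ and $L_v$.

For part (a), the region is $\mathcal R(c)$, so $\epsilon=0$ and $\Delta=0$. We set $d=2z$ and $\eta=0$. For part (b), take an optimal region and $c=0$, and set $d(\xi)=z(\xi)-z(-\xi)$ and $\eta=2\epsilon$. The region bounds in \eqref{eq:sums} cancel in this difference. In both cases, \eqref{eq:gap} and \eqref{eq:sums} give:
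\begin{itemize}
\item Node and arc sums of $d$ are within $\eta$ of zero, and level sums are within $\eta$ of their targets.
\item Each sensor has $d_v=\sigma_v(\xi)$.
\item Each register has $|d_v|\le1$, and $d_v$ depends only on the signs up to the stage of its channel.
\end{itemize}

\subsection{From the Sums to a Strategy}
Call the value of $d$ at the head of an arc its flow. The value at the tail is within $\eta$ of the negative flow. Hence consecutive arcs of cycle $j$ have flows within $2\eta$, and any two of its arcs have flows within $2(D_j+1)\eta$.

For $j>n$, let $y_j$ be the flow on the arc of cycle $j$ in $Y_j^+$. It lies in $[-1,1]$ and depends only on the first $s_j$ signs.

For $j\le n$, let $y_j=\xi_j$, and let $f$ be the flow on the channel arc $P_0P_1$. The node sum at $P_1$ gives
\[
\Big|f+\sum_{i>j}\xi_i-\sum_{i\ge j}\xi_i\Big|=|f-\xi_j|\le2\eta .
\]
By the sum at the upper level of $Y_j^-$, the arc of cycle $j$ in that channel has flow within $2\eta$ of $f$, and so within $4\eta$ of $y_j$.

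Thus, for every $j$, the values at heads and tails on cycle $j$ are within $(2D_j+7)\eta\le7S\eta$ of $y_j$ and $-y_j$, respectively. The upper level of $E_k^+$ contains $A_{kj}$ heads from cycle $j$ if $A_{kj}>0$, and $|A_{kj}|$ tails if $A_{kj}<0$. Consequently,
\[
|(Ay)_k-c_k|\le\eta+7S\eta\sum_j|A_{kj}|\le8S^2\eta .
\]
This proves the ``only if'' part of (a), and part (b). \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:hard}}\label{app:hard}
\textbf{Part (a).} Both problems lie in EXPTIME, by the LP of Section~\ref{sec:model}. The fleet of Theorem~\ref{th:univ} is built in time polynomial in $S$. By that theorem, three statements are equivalent: the game with offset $0$ can be won, $\mathcal R(0)$ is real-time, and $\Frt\ge W$. Proposition~\ref{prop:game}(a) gives hardness. The time hierarchy theorem \cite{hs} gives P\,$\ne$\,EXPTIME.

\textbf{Part (b).} Apply Theorem~\ref{th:univ} to the games of Proposition~\ref{prop:game}(b). Then either $\Frt=W$ or $\Frt\le W-1/(32S^3)$. We have $T\ge H\ge32S\ge N$, so $W\le T^3$ and $1/(32S^3)>2T^{-3}$. A relative error of $T^{-6}$ is an absolute error of at most $T^{-3}$, which distinguishes the two cases.

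\textbf{Part (c).} For $1\le i<j\le n$, introduce a variable $g_{ij}$ with the equation $g_{ij}=c_{ij}$. Form $u_{ij}=\xi_i\xi_jg_{ij}$ by using \eqref{eq:prod} twice, and require $\sum u_{ij}\le1$. All these variables have stage $n$, and all offsets other than the $c_{ij}$ are held fixed. The resulting fleet has $N=\Theta(n^2)$ and $T=O(N^4)$. The game can be won exactly when $(c_{ij})$ belongs to
\[
Q_n=\Big\{(c_{ij}):\sum_{i<j}c_{ij}\xi_i\xi_j\le1\ \ \forall\xi\in\{\pm1\}^n\Big\}.
\]
The bounds $|c_{ij}|\le1$ are automatic here, because the $-c_{ij}$ are Fourier coefficients of a nonnegative function with mean $1$.

By Theorem~\ref{th:univ}(a), $Q_n$ is the preimage of the set of real-time regions under an affine map. A linear or semidefinite description of that set therefore gives one of the same size for $Q_n$.

Now $Q_n$ is the polar of the cut polytope $\operatorname{conv}\{(\xi_i\xi_j)_{i<j}\}$, which has the origin in its interior and is affinely isomorphic to the correlation polytope on $n-1$ points. Linear lifts of the latter need at least $1.5^{\,n-1}$ inequalities \cite{kw}, and semidefinite lifts need order $2^{\Omega(n^{2/13})}$ \cite{lrs}. These minimum sizes are the nonnegative rank and the semidefinite rank of the slack matrix \cite{gpt}. Polarity transposes that matrix, so the same bounds hold for $Q_n$. \hfill$\blacksquare$

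\end{document}
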